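# Confidence bands for the diffusion coefficient on the whole range of the path

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – A one-dimensional diffusion is observed at times $i/n$, $i=0,\dots,n$. Inference on its diffusion coefficient $\sigma^2$ is usually carried out on a fixed interval, given that the local time is bounded below there. We drop this conditioning and look for a band that covers $\sigma^2$ on the entire interval spanned by the observations. Among bands with coverage $1-\beta$ over a Hölder class of order $s\ge1$, the smallest radius attainable on the class of order $t\ge s$ has exact order

$$\Big(\frac{\log\beta^{-1}}{n}\Big)^{t/(2t+2)}\vee\Big(\frac{\log n}{n\beta}\Big)^{s/(2s+1)}.$$

This holds for $n^{-\gamma}\le\beta\le1/8$, $\gamma<1/(2s+2)$, and one band achieves it for all $t$ in any bounded range. Hence honest adaptive bands exist in this model, with no self-similarity or separation condition, if and only if $t<2s$. For Lipschitz coefficients, a correct parametric guess reduces the observable radius from $n^{-1/4}$ to $(\log n/n)^{1/3}$. The gain disappears if coverage is required conditionally on the maximum of the sample.

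*AMS classification:* 62G15; 62M05; 60J55

## 1. Introduction

This paper is about confidence statements for the diffusion coefficient of a scalar diffusion observed at high frequency over a fixed period. The earlier work that bears on our question falls into three groups.

1. A coefficient of smoothness $s$ can be estimated at rate $n^{-s/(2s+1)}$ where the local time of the path is bounded below (Florens-Zmirou [8], Hoffmann [12], Jacod [16], Chorowski [5]). Alternatively, the loss is weighted by the observations, so that seldom visited levels hardly count (Ella-Mintsa [7]). In regression on an integrated process, Duffy [6] obtains uniform rates on domains containing almost all of the sample.

2. Hoffmann [13] applied the random normalizing factors of Lepski [17] to this model. He works in $L^2(I)$, for a fixed interval $I$, conditionally on a lower bound for the empirical local time on $I$. His confidence sets are valid for all Lipschitz coefficients. With probability $1-\alpha$, their radius drops from $n^{-1/3}$ to $(\sqrt{\log\alpha^{-1}}/n)^{2/5}$ when a parametric guess is correct.

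3. In the uniform norm, the classical models allow no such improvement. A band that is honest over a Hölder ball must have the worst-case width even at very smooth functions (Low [18], Genovese and Wasserman [10]). Adaptive bands have therefore been obtained by removing functions from the ball [2,11,14], in particular for ergodic diffusions [21], or by letting the function leave the band on a small set [4].

The conditioning in [13] leaves out the extreme levels reached by the path, and gives no guarantee when the path fails to explore $I$. We ask what becomes of random normalizing factors without it. *How narrow can an honest band be if it has to cover $\sigma^2$ at every level that the sample has reached, and does a correct guess help?*

The local time vanishes at the two ends of the range. We show that this slows the minimax rate to $n^{-s/(2s+2)}$, which is also the rate in regression at a point where the design density vanishes linearly (Gaïffas [9]). One might expect the obstruction in (3) to apply at this slower rate. It does not, because the ends are random while $\sigma^2$ is fixed. Moving away from the starting point, there is a first level at which $\sigma^2$ stops being smooth at a given scale. That level escapes detection only if the path spends little time there. Observable checks reduce this to the event that the path turns back just after reaching it, which is unlikely.

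That averaging over locations can restore adaptation is an idea found in Wahba [22] and in Cai, Low and Ma [4], where it enters through a weaker notion of coverage. Here coverage is simultaneous on the range and uniform over the full class, and the path itself does the averaging. To our knowledge, neither the minimax rate on the range nor the existence of adaptive bands there was known.

### 1.1. Statistical setting

We observe $(X_{i/n},\ i=0,\dots,n)$, where

$$X_u=\int_0^u b(r,X_r)\,dr+\int_0^u\sigma(X_r)\,dW_r,\qquad u\in[0,1].\tag{1.1}$$

The drift is a nuisance parameter: any Borel function with $|b|\le B$, for a given $B>0$. We write $a=\sigma^2$. For given $c>1$ and $L>0$, let $\Sigma$ be the class of $L$-Lipschitz functions from $\mathbf R$ to $[c^{-1},c]$, as in [13]. For $a\in\Sigma$, the law of $X$ is denoted by $P_{a,b}$.

Fix an integer $d\ge2$. Let $\|f\|_J=\sup_J|f|$, and let $e(f,J)$ be the distance in this norm from $f$ to the polynomials of degree less than $d$. For $1\le t\le d$, put

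$$\omega(f,\delta)=\sup_{|J|\le\delta}e(f,J),\qquad \Sigma_t(H)=\{a\in\Sigma:\ \omega(a,\delta)\le H\delta^t\text{ for }0<\delta\le1\},$$

the supremum being over intervals. We fix $H>0$ and $s\in[1,d]$, and write $\Sigma_t=\Sigma_t(H)$. These classes decrease with $t$, and $\Sigma_1(L)=\Sigma$. By Taylor's formula, $\Sigma_t$ contains the elements of $\Sigma$ whose Hölder seminorm of order $t$ is at most $H$.

Finally, set

$$M_n=\max_iX_{i/n},\qquad R_n=\big[\min_iX_{i/n},\,M_n\big].$$

### 1.2. Statement of the problem and objectives

A *band* is a pair $(T_n,\rho_n)$, where $T_n$ is an estimator of $a$ and $\rho_n\ge0$ is a function of the observations.

**DEFINITION 1.** – A band is *honest* over $\Sigma_s$ if

$$P_{a,b}\{\|T_n-a\|_{R_n}>\rho_n\}\le\beta\qquad\text{for all }a\in\Sigma_s\text{ and all }b.$$

We compare random radii through the characteristic used in [13,17], now without conditioning.

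**DEFINITION 2.** – The *characteristic* of $\rho_n$ on $\Sigma'\subset\Sigma_s$ is

$$\chi_n(\rho_n,\Sigma')=\inf\Big\{r:\ \inf_{a\in\Sigma',\,b}P_{a,b}(\rho_n\le r)\ge1-\alpha\Big\}.$$

The *optimal radius* $r_n(\Sigma_s,\Sigma')$ is the infimum of $\chi_n(\rho_n,\Sigma')$ over all bands that are honest over $\Sigma_s$.

Thus $r_n(\Sigma_t,\Sigma_t)$ is the minimax radius when the smoothness $t$ is known. Our aim is to find the order of $r_n(\Sigma_s,\Sigma')$ when $\Sigma'$ is a smoother class or a parametric family. The following is assumed throughout.

*Assumption A.* – The level $\alpha\in(0,1/8]$ is fixed, and $\beta=\beta_n$ satisfies $n^{-\gamma}\le\beta\le1/8$ for large $n$, where $0<\gamma<1/(2s+2)$.

### 1.3. Organization of the paper

Section 2 introduces an estimator and two properties of the path near its maximum. Section 3 constructs the band and states its optimality. It then discusses adaptation, conditional coverage and extrapolation. All proofs are in Section 4.

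## 2. Preliminary results

We work on $[0,M_n]$. The other half of $R_n$ is treated by replacing $X$ with $-X$, which preserves all our classes.

### 2.1. A local polynomial estimator

Put $\xi_i=X_{(i-1)/n}$ and $Y_i=n(X_{i/n}-\xi_i)^2$ for $i=1,\dots,n$. For an interval $J$, let $N_J$ be the number of $i$ with $\xi_i\in J$. Let $\mu_J$ be the empirical distribution of these $\xi_i$, and $\bar Y_J$ the mean of the corresponding $Y_i$.

A *$w$-cell* is an interval $[k,k+1)\cdot w/(2d+1)$, with $k\ge0$ an integer. Let $y\ge w$, and suppose that $N_J>0$ for every $w$-cell $J\subset[0,y]$. For $x\in[0,y]$, choose by a fixed rule $2d$ consecutive $w$-cells which, together with $x$, lie in an interval $I\subset[0,y]$ of length at most $w$. Let $\hat p$ be the polynomial of degree less than $d$ such that $\mu_J(\hat p)=\bar Y_J$ for the first, third, …, $(2d-1)$th of these cells. Set $T_{w,y}(x)=\hat p(x)$.

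Define $\omega_y(f,\delta)$ like $\omega(f,\delta)$, using only intervals contained in $[0,y]$.

**PROPOSITION 1.** – *The estimator $T_{w,y}$ is well defined, and*

$$\|T_{w,y}-a\|_{[0,y]}\le C(d)\Big(\omega_y(a,w)+\max_J|\bar Y_J-\mu_J(a)|\Big),$$

*where $J$ runs over the $w$-cells contained in $[0,y]$.*

### 2.2. The path near its maximum

Let $M=\max_{[0,1]}X$, and let $L_u^x$ be the semimartingale local time of $X$.

**PROPOSITION 2.** – *For every $\epsilon>0$ there are $\eta,\nu\in(0,1)$ such that, for all $a\in\Sigma$, all $b$ and all $\ell\in(0,1]$, each of the following has probability at least $1-\epsilon$:*

(i) $2\eta\le M\le1/\eta$ *and* $\max_{[1-\eta,1]}X\le M-2\eta$;

(ii) $L_1^x\ge\nu\ell4^{-j}$ *for all integers $j\ge0$ and all $x\in[0,M-\ell2^{-j}]$.*

The observable counterpart of (i) is the condition

$$\eta\le M_n\le1/\eta,\qquad X_{i/n}\le M_n-\eta\ \text{ for all }i\ge(1-\eta)n.\tag{C1}$$

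Put $\Delta_n=n^{-1/2}\log n$. Let $\mathcal O_n$ be the event that $|X_u-X_{u'}|\le\Delta_n$ whenever $|u-u'|\le1/n$. By the exponential martingale inequality, $P_{a,b}(\mathcal O_n^c)\le n^{-2}$ for large $n$, uniformly in $(a,b)$.

The next statement carries information from $[0,M_n-\ell]$ to $[0,M_n]$.

**PROPOSITION 3.** – *Let $D$ be a nonrandom nondecreasing function on $[0,\infty)$, let $z\in\mathbf R$ and let $0<\ell\le\eta$. Then*

$$P_{a,b}\{\text{(C1)},\ \mathcal O_n,\ D(M_n-\ell)\le z<D(M_n)\}\le C_\eta(\ell+\Delta_n),$$

*where $C_\eta$ depends only on $\eta$, $c$ and $B$.*

## 3. Main result

Write $\Lambda=\log\beta^{-1}$ and

$$\varphi_n(t)=\Big(\frac\Lambda n\Big)^{t/(2t+2)},\qquad\psi_n=\Big(\frac{\log n}{n\beta}\Big)^{s/(2s+1)}.$$

Assumption A gives $\psi_n=o(\varphi_n(s))$. The procedure has three steps.

1. For each candidate accuracy between $\psi_n$ and $\varphi_n(s)$, estimate $a$ to that accuracy away from the maximum.
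2. Check whether this estimate is smooth at the larger bandwidth that the same accuracy requires at the maximum.
3. Take the best accuracy that passes the check, and use its bandwidth on all of $[0,M_n]$.

### 3.1. Construction of the band and main result

The positive constants $\eta,\kappa,\kappa',A,A'$ are chosen, in this order, in Section 4.3. Let $\bar\jmath$ be the least $j\ge0$ with $2^j\psi_n\ge\varphi_n(s)$. For $0\le j\le\bar\jmath$, put

$$v_j=2^j\psi_n,\qquad h_j=\tfrac18v_j^{1/s},\qquad\delta_j=\frac{\sqrt{\Lambda/n}}{v_j},\qquad\ell_j=\kappa\beta2^{-j}.$$

An *inner cell* of level $j$ is an $h_j$-cell or a $\delta_j$-cell contained in $[0,M_n-\ell_j]$. An *edge cell* of level $j$ is a $\delta_j$-cell contained in $[0,M_n]$ that is not inner. Consider the condition

$$N_J\ge\kappa'v_j^{-2}\log n\quad\text{for every }j\text{ and every inner cell }J\text{ of level }j.\tag{C2}$$

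Under (C1) and (C2), define the pilot estimators $\tilde T_j=T_{h_j,M_n-\ell_j}$. Say that level $j$ is *accepted* if

$$\omega_{M_n-\ell_j}(\tilde T_j,\delta_j)\le3Av_j.$$

Let $\hat\jmath$ be the least accepted level. The last condition is

$$\hat\jmath\text{ exists, and }N_J\ge\kappa'n\delta_{\hat\jmath}^2\text{ for every edge cell }J\text{ of level }\hat\jmath.\tag{C3}$$

If (C1)–(C3) hold, the band on $[0,M_n]$ has centre $T_{\delta_{\hat\jmath},M_n}$ and radius $A'v_{\hat\jmath}$. Otherwise it is the trivial band, with centre $1$ and radius $c$. We do the same on the negative half of $R_n$, join the two centres and keep the larger radius. This defines $(T_n^*,\rho_n^*)$.

**THEOREM 1.** – *There is a constant $C$ such that, for large $n$, the band $(T_n^*,\rho_n^*)$ is honest over $\Sigma_s$ and, for all $a\in\Sigma_s$ and all $b$,*

$$P_{a,b}\Big\{\rho_n^*\le C\psi_n+C\inf_{0<\delta\le1}\Big(\omega(a,\delta)+\frac{\sqrt{\Lambda/n}}\delta\Big)\Big\}\ge1-\alpha.$$

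**THEOREM 2.** – (i) *For every $t\in[s,d]$,*

$$r_n(\Sigma_s,\Sigma_t)\asymp\varphi_n(t)\vee\psi_n.$$

(ii) *Let $2s\le d$, and let $\Sigma_0\subset\Sigma_s\cap\Sigma_{2s}(H')$ for some $H'$. If $\Sigma_0$ contains the constant function $1$, then*

$$r_n(\Sigma_s,\Sigma_0)\asymp\psi_n.$$

*All these orders are attained by $(T_n^*,\rho_n^*)$.*

*Remark 1.* – Take $s=1$ and $H=L$, which is the class of [13], and fix $\beta$. The minimax radius on the range is $n^{-1/4}$. On any parametric family with bounded second derivatives in $x$, the radius $\rho_n^*$ is of order $(\log n/n)^{1/3}$. The band does not need to know the family.

*Remark 2.* – The improved radius depends polynomially on $1/\beta$, whereas the minimax radius depends on it logarithmically. For $s=1$ and $\beta=n^{-\gamma}$, the improved radius is $n^{-(1-\gamma)/3}(\log n)^{1/3}$. Its exponent reaches the minimax exponent $1/4$ exactly at the boundary $\gamma=1/4$ of Assumption A.

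*Remark 3.* – The results concern orders of magnitude, and we have not tried to obtain usable constants. Unlike [13], we keep $\alpha$ fixed. The lower bounds use the freedom to choose the nuisance drift.

### 3.2. Discussion

#### 3.2.1. Links to adaptive confidence bands

Theorem 2 with $s=t$ gives the minimax radius on $\Sigma_t$. Since $t/(2t+2)<s/(2s+1)$ if and only if $t<2s$, we obtain the following.

**COROLLARY 1.** – *Fix $\beta\le1/8$ and let $t\in[s,d]$. Then $r_n(\Sigma_t,\Sigma_t)\asymp n^{-t/(2t+2)}$. A band that is honest over $\Sigma_s$ can attain this order on $\Sigma_t$ if and only if $t<2s$. The band $(T_n^*,\rho_n^*)$ does so for all such $t$ at once, with no logarithmic loss.*

A window from $s$ to $2s$ is familiar for $L^2$ confidence balls [3,20], where it comes from the rate of testing in $L^2$. Here it comes from comparing the rate at the ends of the range with the rate inside. The endpoint $t=2s$ is lost because of the logarithm in $\psi_n$. There is no conflict with [18], since the radius never falls below the usual uniform rate for $\Sigma_s$.

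#### 3.2.2. Conditional coverage

The improvement depends on the position of the maximum being random.

**THEOREM 3.** – *There is a constant $C$ such that the following holds for large $n$. If a band satisfies*

$$P_{a,b}\{\|T_n-a\|_{R_n}>\rho_n\mid M_n\}\le\beta\quad\text{a.s.}$$

*for all $a\in\Sigma_s$ and all $b$, then $\chi_n(\rho_n,\{1\})\ge C^{-1}\varphi_n(s)$.*

So a conditionally valid band has the worst-case radius even when the coefficient is constant.

#### 3.2.3. Beyond the range

On $R_n$, a parametric guess is worth no more than smoothness of order $2s$. It does, however, allow the band to be continued to levels that were never observed.

*Assumption B.* – We have $1\in\Sigma_0\subset\Sigma_s$. For all $0<\eta<K$, there is $C$ such that

$$\|g-g'\|_{[-K,K]}\le C\min\big(\|g-g'\|_{[0,\eta]},\|g-g'\|_{[-\eta,0]}\big)\qquad\text{for }g,g'\in\Sigma_0.$$

The inequality holds, for instance, in any finite-dimensional space of real analytic functions. Define $r_n^\ell$ like $r_n$, with $R_n$ replaced by $R_n+[-\ell,\ell]$.

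**THEOREM 4.** – *Grant Assumption B. There are $\kappa,C>0$ such that, for large $n$:*

(i) $r_n^\ell(\Sigma_s,\Sigma_0)\asymp\psi_n$ *if* $0\le\ell\le\kappa\beta$;

(ii) $r_n^\ell(\Sigma_s,\Sigma_0)\ge C^{-1}\beta^s$ *if* $\ell\ge13\beta$.

For fixed $\beta$, an honest band whose radius vanishes under the guess can therefore reach a fixed distance beyond the data. The largest such distance is of order $\beta$. This too is a statement about unconditional coverage.

## 4. Proofs

### 4.1. Notation and preliminaries

We write $P$ for $P_{a,b}$ and $(\mathcal F_u)$ for the filtration of $X$. Constants $C$ may change from line to line. They never depend on $n$, $\beta$, $a$ or $b$. All statements are for $n$ large enough, uniformly in $(a,b)$.

Let $J$ be an interval with $|J|\ge4\Delta_n$, and let $J'$ be its middle third. On $\mathcal O_n$, if $X_u\in J'$ for some $u\in[(i-1)/n,i/n]$, then $\xi_i\in J$. The occupation formula therefore gives

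$$N_J\ge\frac nc\int_{J'}L_1^x\,dx\qquad\text{on }\mathcal O_n.\tag{4.1}$$

Also, $M_n\le M\le M_n+\Delta_n$ on $\mathcal O_n$.

**LEMMA 1.** – *Let $\tau$ be a stopping time, $x\in\mathbf R$ and $\lambda\ge0$. On $\{\tau\le1-\eta/2\}$,*

$$P(M\le X_\tau+\lambda\mid\mathcal F_\tau)\le C_\eta\lambda,\qquad P(L_1^x\le\lambda\mid\mathcal F_\tau)\le C_\eta(\lambda+|X_\tau-x|).$$

*Proof.* – Let $V$ be an Itô process started at $0$, with drift bounded by $B$ and squared diffusion coefficient in $[c^{-1},c]$. By time change,

$$V_u\ge\tilde W_{\langle V\rangle_u}-Bc\langle V\rangle_u$$

for a Brownian motion $\tilde W$ independent of the initial $\sigma$-field. Hence

$$\sup_{u\le\eta/2}V_u\ge\sup_{r\le\eta/(2c)}(\tilde W_r-Bcr).$$

The right-hand side is nonnegative and has a bounded density. So $\sup_{u\le\eta/2}V_u\le\lambda$ has conditional probability at most $C_\eta\lambda$.

The first claim follows with $V_u=X_{\tau+u}-X_\tau$. For the second, take $V_u=-\int_\tau^{\tau+u}\operatorname{sgn}(X_r-x)\,dX_r$. Tanaka's formula gives $L_1^x\ge V_u-|X_\tau-x|$ for $u\le\eta/2$. □

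We use the regression form of the model, as in [8,13]. Put $\zeta_i=Y_i-E(Y_i\mid\mathcal F_{(i-1)/n})$. Itô's formula, the bound on $b$ and the Lipschitz property give

$$|E(Y_i\mid\mathcal F_{(i-1)/n})-a(\xi_i)|\le Cn^{-1/2}.$$

Let $S_J(i)=\sum_{l\le i}\zeta_l1_J(\xi_l)$, $N_J(i)=\sum_{l\le i}1_J(\xi_l)$ and $S_J=S_J(n)$. Then

$$|\bar Y_J-\mu_J(a)|\le|S_J|/N_J+Cn^{-1/2}.\tag{4.2}$$

**LEMMA 2.** – *There is $c_0>0$ such that, for every interval $J$, every $m>0$ and every $v\in(0,1]$,*

$$P\{|S_J(i)|\ge v\,(N_J(i)\vee m)\text{ for some }i\le n\}\le2e^{-c_0mv^2}.$$

*Proof.* – The martingale part of $X_{i/n}-\xi_i$ has bracket at most $c/n$, so $\zeta_i$ is conditionally subexponential. Thus, for some $C\ge1$,

$$E(e^{\lambda\zeta_i}\mid\mathcal F_{(i-1)/n})\le e^{C\lambda^2}\qquad\text{for }|\lambda|\le1/C.$$

Apply the maximal inequality to the supermartingales $\exp\{\pm\lambda S_J(i)-C\lambda^2N_J(i)\}$, with $\lambda=v/(2C)$. □

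### 4.2. Proofs of Propositions 1, 2 and 3

*Proof of Proposition 1.* – A polynomial $p$ takes the value $\mu_J(p)$ at some point of $J$. For the $d$ cells used, these points are at least $w/(2d+1)$ apart. If $\deg p<d$, Lagrange's formula gives

$$\|p\|_I\le d(2d+1)^{d-1}\max_J|\mu_J(p)|.$$

So $p\mapsto(\mu_J(p))_J$ is injective, hence bijective, and $\hat p$ is well defined. To conclude, apply the inequality to $\hat p-p^*$, where $p^*$ is a best approximation of $a$ on $I$. □

*Proof of Proposition 2.* – (a) Let $\Phi(x)=\int_0^x\sigma^{-1}$. Then $c^{-1/2}\le\Phi'\le c^{1/2}$, and $\Phi(X)$ is a Brownian motion plus a uniformly bounded drift. Its local time at $\Phi(x)$ is $L_1^x/\sigma(x)$. By Girsanov's theorem and the Cauchy–Schwarz inequality, an event of Wiener measure $p$ has probability at most $C\sqrt p$ under the law of $\Phi(X)$. It is therefore enough to treat $X=W$. In that case (i) follows from continuity, because $M>W_1\vee0$ almost surely.

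(b) We use the Ray–Knight theorems [19, Chapter XI] in the following form. Fix $z>0$ and $l>0$.

- At the hitting time of $z$, the local time at $z-x$, $0\le x\le z$, is a squared Bessel process of dimension $2$ started at $0$. In particular, it is positive for $x>0$.
- If $\tau_{z,l}=\inf\{u:L_u^z>l\}$, then $\Xi_x=L_{\tau_{z,l}}^{z+x}$, $x\ge0$, is a squared Bessel process of dimension $0$. Started at $y$, such a process is absorbed at $0$ by time $x$ with probability $e^{-y/(2x)}$.

Applying the first statement to rational $z$ shows that, almost surely, $L_1^x>0$ for all $x\in[0,M)$.

Let $\vartheta$ be the time of the maximum. For a rational $z\in(W_1\vee0,M)$, the path crosses $z$ during $(\vartheta,1)$, so almost surely $L_1^z>L_\vartheta^z$. Hence there is a rational $l$ with $\vartheta<\tau_{z,l}<1$.

We can therefore find $\nu_0>0$ and a list of $k_0$ rational pairs with the following property. With probability at least $1-\epsilon/2$, some pair $(z,l)$ in the list satisfies

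$$z<M,\qquad\vartheta<\tau_{z,l}<1,\qquad\min_{x\in[0,z]}L_1^x\ge\nu_0.$$

For that pair, $\Xi_x\le L_1^{z+x}$. Moreover $\Xi$ is not absorbed before $M-z$, since before time $\vartheta$ the path spends positive time in every open subinterval of $(z,M)$.

(c) Let $\nu\le\nu_0$, and suppose that (ii) fails at $(j,x)$ on the event of (b). Then $x>z$. The process $\Xi$ thus survives for a time at least $\ell2^{-j}$ after first entering $[0,\nu\ell4^{-j}]$. For a fixed pair, the strong Markov property bounds the probability of this by $\nu2^{-j-1}$. The sum over $j$ and over the list is $k_0\nu$, which is at most $\epsilon/2$ for small $\nu$. □

*Proof of Proposition 3.* – Let $y=\sup\{x\ge0:D(x)\le z\}$, which is not random. On the event considered, $0\le M_n-\ell\le y\le M_n$. By (C1), the level $y$ is hit before time $1-\eta$. Furthermore $M\le y+\ell+\Delta_n$. Apply Lemma 1 at the hitting time of $y$. □

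### 4.3. Proof of Theorem 1

We have $v_j<2\varphi_n(s)$ and $\varphi_n(s)^{1+1/s}=\sqrt{\Lambda/n}$. It follows that

$$\bar\jmath\le C\log n,\qquad\tfrac18n^{-1/3}\le h_j\le\delta_j\le\delta_0\to0,\qquad n^{-1/2}=o(\psi_n).$$

In particular, (4.1) applies to all our cells. We also have

$$nh_j\beta4^{-j}v_j^2\ge\tfrac18\log n,\qquad n\delta_j^2v_j^2=\Lambda.\tag{4.3}$$

#### 4.3.1. A single cell near the maximum

The edge cells are selected by the same data that produce the noise. A plain union bound would cost a logarithm. The next lemma avoids this by keeping a factor $\delta_j$ in each probability. For a fixed $\delta_j$-cell $J$, let

$$\mathcal E_J=\{\text{(C1)},\ \mathcal O_n,\ J\subset[M_n-\eta/2,M_n]\}.$$

**LEMMA 3.** – *Let $0<\kappa'\le1$.*

(i) *We have $P(\mathcal E_J,\ N_J<\kappa'n\delta_j^2)\le C\kappa'\delta_j$, where $C$ does not depend on $\kappa'$.*

(ii) *For every $\epsilon'>0$ there is a constant $\lambda$, independent of $j$ and $J$, such that*

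$$P(\mathcal E_J,\ N_J\ge\kappa'n\delta_j^2,\ |S_J|>\lambda v_jN_J)\le\epsilon'\beta\delta_j.$$

*Proof.* – On $\mathcal O_n\cap\{N_J\le m\}$, inequality (4.1) shows that $L_1^x\le Cm/(n\delta_j)$ on at least half of $J'$. By Fubini's theorem, for any event $F$,

$$P(F,\ \mathcal E_J,\ N_J\le m)\le2\sup_{x\in J'}P\Big(F,\ \mathcal E_J,\ L_1^x\le\frac{Cm}{n\delta_j}\Big).\tag{4.4}$$

On $\mathcal E_J$, every $x\in J'$ is hit before time $1-\eta$. Lemma 1 at this hitting time gives (i).

For (ii), fix $k\ge0$ and put $m=2^k\kappa'n\delta_j^2$. Let $\tau=i/n$, where $i$ is the first index with $|S_J(i)|\ge\lambda v_j(N_J(i)\vee m)$, and $\tau=\infty$ if there is none. Put

$$F=\{\tau\le1-\eta/2,\ \operatorname{dist}(X_\tau,J)\le\Delta_n\}\in\mathcal F_\tau.$$

By Lemma 2 and (4.3), $P(F)\le2\beta^{c_0\kappa'\lambda^22^k}$.

Suppose that $\mathcal E_J$ holds, that $m\le N_J<2m$ and that $|S_J|>\lambda v_jN_J$. Then $\tau\le1$. Also $\xi_{n\tau}\in J$, since $S_J(i)$ and $N_J(i)$ change only when $\xi_i\in J$. By (C1) and $\mathcal O_n$, the event $F$ occurs. By (4.4) and Lemma 1 at time $\tau$, this case has probability at most

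$$C2^k\delta_j\,\beta^{c_0\kappa'\lambda^22^k}.$$

Since $\beta\le1/8$, the sum over $k$ is at most $\epsilon'\beta\delta_j$ for large $\lambda$. □

#### 4.3.2. Completion of proof

Fix $a\in\Sigma_s$ and put $\epsilon=\alpha/10$.

(a) *Choice of $\eta$, $\kappa$ and $\kappa'$.* Take $\eta$ and $\nu$ from Proposition 2. On $\mathcal O_n$, its statement (i) implies (C1). Since $(\bar\jmath+1)\Delta_n=o(\beta)$, we can choose $\kappa\le\eta/4$ so that

$$\sum_{j\le\bar\jmath}C_\eta(\ell_j+\Delta_n)\le\epsilon\beta.\tag{4.5}$$

Now use Proposition 2(ii) with $\ell=\kappa\beta$. On $\mathcal O_n$, by (4.1), it gives $N_J\ge C^{-1}nh_j\beta4^{-j}$ for every inner cell of level $j$. By (4.3), this implies (C2) if $\kappa'$ is small enough. One further restriction on $\kappa'$, which does not involve $A$, is made in (e).

(b) *The pilot estimators.* Over all levels, there are at most $n$ cells in $[0,1/\eta]$. Apply Lemma 2 to each, with $m=\kappa'v_j^{-2}\log n$ and $v$ a large multiple of $v_j$, and use (4.2). Outside an event of probability $2/n$, conditions (C1) and (C2) imply

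$$|\bar Y_J-\mu_J(a)|\le Cv_j\quad\text{for every }j\text{ and every inner cell }J\text{ of level }j.\tag{4.6}$$

Since $\omega(a,h_j)\le Hv_j$, Proposition 1 then gives

$$\|\tilde T_j-a\|_{[0,M_n-\ell_j]}\le Av_j\qquad\text{for all }j.\tag{4.7}$$

This defines $A$, which we take to be at least $H\vee1$.

(c) *The bias up to the maximum.* Put

$$D_j(y)=\frac{\omega_y(a,\delta_j)}{Av_j}.$$

These functions are nonrandom and nondecreasing, and $D_{j+1}\le D_j/2$. Let $\mathcal G$ be the event on which (C1), (C2), $\mathcal O_n$ and (4.6) hold, and on which, for all $j$,

$$D_j(M_n-\ell_j)\le4\ \Longrightarrow\ D_j(M_n)\le4.$$

By Proposition 3, (4.5) and steps (a) and (b),

$$P\{\text{(C1)},\text{(C2)},\mathcal G^c\}\le2\epsilon\beta,\qquad P(\mathcal G^c)\le4\epsilon.\tag{4.8}$$

Note that $|\omega_y(f,\delta)-\omega_y(g,\delta)|\le\|f-g\|_{[0,y]}$. So on $\mathcal G$, by (4.7), level $j$ is accepted if $D_j(M_n-\ell_j)\le2$, and only if $D_j(M_n-\ell_j)\le4$. Level $\bar\jmath$ is accepted, because $\delta_{\bar\jmath}^s\le\varphi_n(s)\le v_{\bar\jmath}$. Hence $\hat\jmath$ exists on $\mathcal G$, and

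$$\omega_{M_n}(a,\delta_{\hat\jmath})\le4Av_{\hat\jmath}.\tag{4.9}$$

(d) *The edge cells belong to a small nonrandom family.* With $D_{-1}=\infty$, define the intervals

$$U_j=\{y\in[0,1/\eta]:\ D_j(y)\le4,\ D_{j-1}(y)>2\}.$$

If $y\in U_j$, then $D_{j'}(y)\le2$ for all $j'>j$. So each point lies in at most two of the $U_j$. Let $\mathcal J_j$ be the set of $\delta_j$-cells that meet $U_j$. Then

$$\sum_j\delta_j\,\#\mathcal J_j\le\sum_j\big((2d+1)|U_j|+2\delta_j\big)\le\frac{2(2d+1)}\eta+1.\tag{4.10}$$

On $\mathcal G$, we claim that $[M_n-\ell_{\hat\jmath},M_n]\subset U_{\hat\jmath}$. The first inequality defining $U_{\hat\jmath}$ follows from (4.9). If $\hat\jmath\ge1$, level $\hat\jmath-1$ is not accepted, so $D_{\hat\jmath-1}(M_n-\ell_{\hat\jmath-1})>2$. The second inequality follows by monotonicity.

Thus every edge cell $J$ of level $\hat\jmath$ belongs to $\mathcal J_{\hat\jmath}$. Moreover $\mathcal E_J$ holds for it, since $\ell_0+\delta_0\le\eta/2$.

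(e) *The noise in the edge cells.* Sum Lemma 3 over all $j$ and all $J\in\mathcal J_j$, using (4.10). The bound in (4.10) does not depend on $A$, so we may suppose that $\kappa'$ was chosen small enough to give

$$P\{\mathcal G,\ \text{(C3) fails}\}\le\epsilon.\tag{4.11}$$

Likewise, for large $\lambda$, outside an event of probability $\epsilon\beta$, the event $\mathcal G$ and (C3) imply

$$|S_J|\le\lambda v_{\hat\jmath}N_J\quad\text{for every edge cell }J\text{ of level }\hat\jmath.\tag{4.12}$$

(f) *Coverage.* The trivial band always covers $a$. If $\mathcal G$, (C3) and (4.12) hold, then Proposition 1, (4.2), (4.6) and (4.9) give

$$\|T_{\delta_{\hat\jmath},M_n}-a\|_{[0,M_n]}\le A'v_{\hat\jmath}$$

for a suitable constant $A'$. By (4.8), coverage on $[0,M_n]$ fails with probability at most $3\epsilon\beta\le\beta/2$.

(g) *Radius.* By (4.8) and (4.11), $\mathcal G$ and (C3) hold with probability at least $1-\alpha/2$. Work on this event. Given $\delta\in(0,1]$, put

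$$v=\psi_n+\omega(a,\delta)+\sqrt{\Lambda/n}\,/\delta,$$

and let $j$ be the least integer with $2^j\psi_n\ge v$. If $j\le\bar\jmath$, then $\delta_j\le\delta$ and $D_j\le1$, so level $j$ is accepted. In all cases $\hat\jmath\le j$, and therefore $v_{\hat\jmath}\le2v$.

Combining the two halves of $R_n$ proves Theorem 1. □

### 4.4. Proof of Theorem 2

The upper bounds follow from Theorem 1 with $\delta=(\Lambda/n)^{1/(2t+2)}$. For (ii), take $t=2s$ and note that $\varphi_n(2s)\le\psi_n$. It remains to prove

$$r_n(\Sigma_s,\{1\})\ge C^{-1}\psi_n,\qquad r_n(\Sigma_s,\Sigma_t)\ge C^{-1}\varphi_n(t).\tag{4.13}$$

#### 4.4.1. Preliminaries

As in [13, Section 4.3], we use smooth images of Brownian motion. Fix $G\in C_c^\infty(0,1)$ with $\max|G'|=\max G'=1$. Given finitely many disjoint intervals $J=(x_J,x_J+w)\subset(0,\infty)$, with $w\le1$, put

$$\phi(x)=x+\theta w\sum_JG\Big(\frac{x-x_J}w\Big),\qquad\theta=\kappa_0w^t.\tag{4.14}$$

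We say that $\phi$ has a *bump* on each $J$. The process $\phi^{-1}(W)$ solves (1.1) with $a=(\phi')^{-2}$ and $b=a'/4$.

The $k$th derivative of $a-1$ is bounded by $C\theta w^{-k}$ for $0\le k\le d$. Hence $|a'|\le C\kappa_0$ and

$$\omega(a,\delta)\le C\theta\min\{1,(\delta/w)^d\}\le C\kappa_0\delta^t.$$

For small $\kappa_0$, we thus have $a\in\Sigma_t$ and $|b|\le B$. Also $\|a-1\|_J\ge\theta$ on each interval $J$ carrying a bump.

Let $P_0$ be Wiener measure. Let $\phi$ be any increasing diffeomorphism fixing $0$. The likelihood ratio of the first $i$ observations of $\phi^{-1}(W)$ with respect to $P_0$ is

$$Z^\phi(i)=\prod_{l\le i}\pi(\xi_l,X_{l/n}),\qquad\pi(x,y)=\phi'(y)\exp\Big\{-\frac n2\big[(\phi(y)-\phi(x))^2-(y-x)^2\big]\Big\}.$$

Write $Z^\phi=Z^\phi(n)$. Let $J^+$ be the open interval with the same centre as $J$ and three times its length.

**LEMMA 4.** – *Let $p\in\mathbf R$. There is $C_p$ with the following property. If $\phi$ is the identity outside an interval $J$ with $|J|\ge n^{-1/3}$, and $|\phi'-1|\le\theta\le1/C_p$, then*

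$$Z^\phi(i)^p\exp\{-C_p\theta^2N_{J^+}(i)-i/n\},\qquad i=0,\dots,n,$$

*is a $P_0$-supermartingale.*

*Proof.* – Let $\mathcal N$ be standard normal and $\pi=\pi(x,x+n^{-1/2}\mathcal N)$. Then $E\pi=1$ and $|\log\pi|\le2\theta(1+\mathcal N^2)$. Taylor's formula gives

$$E\pi^p-1=E[\pi^p-1-p(\pi-1)]\le C(p)\,E\big[(\log\pi)^2e^{(|p|+1)|\log\pi|}\big].$$

For small $\theta$, this is at most $C_p\theta^2$. If $x\notin J^+$, then $\pi=1$ unless $|\mathcal N|\ge n^{1/6}$, and the bound is at most $1/n$. □

Next, let $N^*(\ell)$ be the number of $i$ with $\xi_i\ge M_n-\ell$. The increments before and after time $u$ are independent, so the reflection principle gives

$$P_0(M-X_u\le2\ell)\le C\ell^2/\sqrt{u(1-u)}.$$

Summing over the observation times and using $\mathcal O_n$, we get

$$E_0N^*(\ell)\le Cn\ell^2\qquad\text{for }\ell\ge\Delta_n.\tag{4.15}$$

Finally, for a given band and a given $\theta$, define

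$$\mathcal A(a)=\{\|T_n-a\|_{R_n}\le\rho_n<\theta/2\}.$$

If the band is honest and $\chi_n(\rho_n,\Sigma')<\theta/2$, then

$$P_{a,b}(\mathcal A(a))\ge1-\alpha-\beta\ge3/4\qquad\text{for }a\in\Sigma'.\tag{4.16}$$

On $\mathcal A(a)$, the band misses every $a'$ with $\|a-a'\|_{R_n}\ge\theta$.

#### 4.4.2. The first bound in (4.13)

We use the second moment method of Ingster [15], as in [14], but on an event of probability of order $\beta$ that fixes the position of the maximum.

(a) Take $t=s$ and $w=\psi_n^{1/s}$ in (4.14), so that $\theta=\kappa_0\psi_n$. Suppose that an honest band has $\chi_n(\rho_n,\{1\})<\theta/2$, and write $\mathcal A=\mathcal A(1)$. Put

$$Q=\lfloor1/(2\beta)\rfloor,\qquad y_q=(1+12q)\beta,\qquad\mathcal E_q=\{y_q\le M_n<y_{q+1}\},\quad0\le q<Q.$$

Under $P_0$, $M$ has the law of $|\mathcal N|$. Since $y_0\le1/8$ and $y_Q\ge3$,

$$P_0(\mathcal E_q)\le C\beta,\qquad\sum_qP_0(\mathcal E_q)\ge0.89.\tag{4.17}$$

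Let $K=\lfloor\beta/(3w)\rfloor$. By Assumption A, $K\ge n^{\gamma'}$ for some $\gamma'>0$.

Fix $q$. Choose open intervals $J_1,\dots,J_K$ of length $w$ such that the $J_k^+$ are disjoint and lie in $[y_q-\beta,y_q]$. Let $\phi_k$ have a single bump, on $J_k$, and put $Z_k=Z^{\phi_k}$.

Let $\mathcal D$ be the event that no two consecutive observations lie in two different intervals $J_k$. It contains $\mathcal O_n$. With $m=\Gamma nw\beta$, where $\Gamma$ is a large constant, put

$$F_k=\mathcal E_q\cap\mathcal D\cap\{N_{J_k^+}\le m\},\qquad V=\frac1K\sum_k(Z_k-1)1_{F_k}.$$

(b) *The terms of $V$ are orthogonal.* Each $\phi_k$ maps $J_k$ onto itself and fixes all other points. Applying it to the observations therefore leaves every event $F_{k'}$ unchanged. So, for $k\ne k'$, the event $F=F_k\cap F_{k'}$ has the same probability under $P_0$ and under the laws associated with $\phi_k$, $\phi_{k'}$ and $\phi_k\circ\phi_{k'}$.

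On $\mathcal D$, we have $Z_kZ_{k'}=Z^{\phi_k\circ\phi_{k'}}$. Hence

$$E_0[(Z_k-1)(Z_{k'}-1)1_F]=0.$$

In the same way, $E_0[Z_k1_{F_k}]=P_0(F_k)$, so $E_0[(Z_k-1)^21_{F_k}]\le E_0[Z_k^21_{F_k}]$.

(c) Since $m\theta^2=\Gamma\kappa_0^2\log n$, Lemma 4 and Hölder's inequality give, for $p>2$,

$$E_0[Z_k^21_{F_k}]\le P_0(\mathcal E_q)^{1-2/p}\big(e\,n^{C_p\Gamma\kappa_0^2}\big)^{2/p}.$$

The variable $V$ vanishes outside $\mathcal E_q$. By the Cauchy–Schwarz inequality and (4.17),

$$E_0|V|\le C\beta\,n^{\gamma/p+C_p\Gamma\kappa_0^2/p-\gamma'/2}.$$

Given $\Gamma$, choose $p$ large and then $\kappa_0$ small. Then $E_0|V|=o(\beta)$, uniformly in $q$.

(d) On $\mathcal A\cap\mathcal E_q$, the band misses the coefficient associated with each $\phi_k$. Honesty gives $E_0[Z_k1_{\mathcal A\cap F_k}]\le\beta$. On $\mathcal E_q$, we also have $\sum_kN_{J_k^+}\le N^*(13\beta)$. Averaging over $k$, we obtain

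$$\beta\ge P_0(\mathcal A\cap\mathcal E_q\cap\mathcal O_n)-\frac{E_0[N^*(13\beta)1_{\mathcal E_q}]}{Km}-o(\beta).$$

Sum over $q$, and use (4.15)–(4.17) together with $Km\ge\Gamma n\beta^2/6$. This yields

$$\tfrac12\ge Q\beta\ge0.89-\tfrac14-C/\Gamma-o(1).$$

For large $\Gamma$ and $n$, this is a contradiction.

#### 4.4.3. The second bound in (4.13)

Now take $w=(\Lambda/n)^{1/(2t+2)}$, so that $\theta=\kappa_0\varphi_n(t)$ and $nw^2\theta^2=\kappa_0^2\Lambda$. For $1\le k\le K=\lceil3/w\rceil$, put

$$J_k=((k-1)w,kw),\qquad\mathcal B_k=\{kw\le M_n<(k+1)w\}.$$

The events $\mathcal B_k$ are disjoint, and $\sum_kP_0(\mathcal B_k)\ge0.99$.

**LEMMA 5.** – *Let $\kappa_0$ be small enough. For each $k$, let $\phi_k$ be a diffeomorphism equal to the identity outside $J_k$, with $|\phi_k'-1|\le2\theta$. Then every event $\mathcal A$ with $P_0(\mathcal A)\ge3/4$ satisfies*

$$\sum_kE_0\big[Z^{\phi_k}1_{\mathcal A\cap\mathcal B_k}\big]>\beta.$$

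*Proof.* – It suffices to show that

$$\sum_kP_0(\mathcal B_k,\ Z^{\phi_k}<2\beta)\le1/8,\tag{4.18}$$

since the sum in the statement is then at least $2\beta(0.99-1/4-1/8)>\beta$.

Let $m=\Gamma nw^2$. On $\mathcal B_k$, we have $N_{J_k^+}\le N^*(3w)$. By (4.15), the events $\{N_{J_k^+}>m\}$ contribute at most $C/\Gamma$ to (4.18).

Let $\tau_k=i/n$, where $i$ is the first index with $Z^{\phi_k}(i)<2\beta$ and $N_{J_k^+}(i)\le m$. Apply Lemma 4 with exponent $-p<0$, and note that $2\beta\le\beta^{2/3}$. If $\kappa_0$ is small given $p$ and $\Gamma$, then

$$P_0(\tau_k\le1)\le e\,(2\beta)^p\beta^{-4C_{-p}\Gamma\kappa_0^2}\le e\,\beta^{p/3}\le e\,2^{-p}.$$

The likelihood ratio changes at time $\tau_k$, so one of the last two observations lies in $J_k$. On $\mathcal B_k\cap\mathcal O_n$, this implies $M\le X_{\tau_k}+4w$. Fix $\eta'>0$ and consider two cases.

- If $1-\eta'<\tau_k\le1$, then $\max_{[1-\eta',1]}X\ge M-4w$. This event does not depend on $k$. By the arcsine law, its probability is at most $\sqrt{\eta'}+o(1)$.
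- On $\{\tau_k\le1-\eta'\}$, the conditional probability of $M\le X_{\tau_k}+4w$ given $\mathcal F_{\tau_k}$ is at most $Cw/\sqrt{\eta'}$.

Since $Kw\le4$, the left-hand side of (4.18) is at most

$$C/\Gamma+\sqrt{\eta'}+C2^{-p}/\sqrt{\eta'}+o(1).$$

Choose $\Gamma$, $\eta'$, $p$ and $\kappa_0$, in this order. □

We finish with a version of Assouad's argument [1] in which the maximum selects the coordinate. For $\iota\in\{0,1\}^K$, let $\phi_\iota$ have a bump on $J_k$ exactly when $\iota_k=1$. Denote the corresponding coefficient and law by $a_\iota$ and $P_\iota$. Let $\iota^k$ be $\iota$ with its $k$th coordinate changed.

Suppose that an honest band has $\chi_n(\rho_n,\Sigma_t)<\theta/2$. For fixed $\iota$, the events $\mathcal A(a_{\iota^k})\cap\mathcal B_k$ are disjoint, and the band misses $a_\iota$ on each of them. Hence

$$\beta\ge2^{-K}\sum_\iota\sum_kP_\iota(\mathcal A(a_{\iota^k})\cap\mathcal B_k)=2^{-K}\sum_\iota\sum_kP_{\iota^k}(\mathcal A(a_\iota)\cap\mathcal B_k).$$

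Fix $\iota$ in the last sum and pass to the process $\phi_\iota(X)$. This change of variable preserves each $\mathcal B_k$ and turns $P_\iota$ into $P_0$. It turns $P_{\iota^k}$ into the law associated with $\phi_{\iota^k}\circ\phi_\iota^{-1}$, a map that satisfies the conditions of Lemma 5.

By that lemma and (4.16), the sum over $k$ exceeds $\beta$ for every $\iota$. This contradiction completes the proof of Theorem 2. □

### 4.5. Proof of Theorem 3

Use the notation of Section 4.4.3 with $t=s$, and let $\phi_k$ have a single bump, on $J_k$. Suppose that $\chi_n(\rho_n,\{1\})<\theta/2$. The band is honest, so $P_0(\mathcal A(1))\ge3/4$.

The event $\mathcal B_k$ is determined by $M_n$, and its probability under the law associated with $\phi_k$ is $P_0(\mathcal B_k)$. Conditional coverage therefore gives

$$E_0\big[Z^{\phi_k}1_{\mathcal A(1)\cap\mathcal B_k}\big]\le\beta P_0(\mathcal B_k).$$

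Summing over $k$ contradicts Lemma 5. □

### 4.6. Proof of Theorem 4

(a) The lower bound in (i) follows from (4.13). For the upper bound, keep the constants of Section 4.3 and construct the band on $[0,M_n+\ell_0]$, where $\ell_0=\kappa\beta$.

Suppose that (C1) and (C2) hold, and that some $g\in\Sigma_0$ satisfies

$$\|\tilde T_0-g\|_{[0,M_n-\ell_0]}<2A\psi_n.$$

Then take such a $g$ as centre, with radius $A''\psi_n$. For measurability, choose $g$ from a countable subset of $\Sigma_0$ that is dense for local uniform convergence. In all other cases use the trivial band. If $a\in\Sigma_0$, then by (4.7) and (4.8) the radius is $A''\psi_n$ with probability at least $1-\alpha/2$.

For coverage, let $a\in\Sigma_s$ and put

$$D(y)=\inf_{g'\in\Sigma_0}\|a-g'\|_{[0,y+\ell_0]}.$$

If the band is not trivial and (4.7) holds, then $\|a-g\|_{[0,M_n-\ell_0]}\le3A\psi_n$, so $D(M_n-2\ell_0)\le3A\psi_n$. By Proposition 3 and (4.5), on $\mathcal O_n$ this implies $D(M_n)\le3A\psi_n$, outside an event of probability $2\epsilon\beta$.

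There is then $g'\in\Sigma_0$ with $\|a-g'\|_{[0,M_n+\ell_0]}\le4A\psi_n$. In particular, $\|g-g'\|_{[0,\eta/2]}\le7A\psi_n$. Assumption B extends this bound, up to a constant, to $[0,1+1/\eta]$. Hence $\|a-g\|_{[0,M_n+\ell_0]}\le A''\psi_n$ for a suitable $A''$. The total failure probability is at most $3\epsilon\beta\le\beta/2$. The negative half is treated in the same way.

(b) For (ii), use the events $\mathcal E_q$ of Section 4.4.2. Take $t=s$ and $w=\beta$ in (4.14), so that $\theta=\kappa_0\beta^s$. Define $\mathcal A(1)$ with the enlarged interval, and suppose that $\chi_n(\rho_n,\{1\})<\theta/2$.

Put a single bump on $(y_{q+1},y_{q+1}+\beta)$. On $\mathcal E_q$, this interval lies in $R_n+[-\ell,\ell]$ and contains no observation, so the likelihood ratio equals $1$. Honesty gives $P_0(\mathcal A(1)\cap\mathcal E_q)\le\beta$. Summing over $q$ yields $0.89-1/4\le Q\beta\le1/2$, a contradiction. □
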